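# Lower Bounds for Cross-Validated Kernel Bayes' Rule

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel Bayes' rule was introduced together with a $K$-fold cross-validation method, which selects the regularization constants by matching the fold-averaged posterior to the prior. This method is shown to overfit. We consider a finite parameter set, a positive smooth density on a torus, a fixed Matérn kernel of integer Sobolev order, and any training marginal of the parameter except at most one. If the search is over vanishing constants and reaches sufficiently small ones, and $K=o(\sqrt n)$, then the $L^2$ error of the tuned estimator is at least of order $K^{-1/2}$ in probability. Ten-fold validation is thus inconsistent, although suitable deterministic constants give a polynomial rate. If a search without gaps stops at $M$ degrees of freedom, where $\sqrt n\ll M\ll n/K$, the method uses a random fraction of them, whose limit law does not depend on the data distribution.

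## 1 Introduction

Kernel means represent probabilities as elements of a reproducing kernel Hilbert space (RKHS), where they can be estimated from samples and manipulated by linear algebra. Fukumizu, Song and Gretton [1, 2] used this representation to construct Kernel Bayes' Rule (KBR), and proved its consistency for deterministic sequences of two regularization constants. In applications the constants must be chosen from data. For this purpose, [1, Sec. 3] proposes a cross-validation (CV) method based on the identity
$$\int P_{X|y}\,dP_Y(y)=P_X .$$
Posteriors estimated without one fold are averaged over the observations in that fold, and the average is compared with the empirical prior.

We ask how much of the consistency theory survives this choice. Our setting is favorable to KBR: the parameter set is finite, the joint density is positive and smooth on a torus, and the observation kernel is a fixed Matérn kernel of integer Sobolev order. At most one marginal $P_X$ is excluded. Suppose that the search covers a reasonably dense set of vanishing constants, allowing up to $M_n$ effective degrees of freedom, and that $\min\{M_n,n/K\}\gg\sqrt n$. We prove that, for every positive prior and every nonconstant function of the parameter, the tuned posterior expectation has $L^2$ error at least of order
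$$\min\bigl\{K^{-1/2},\ (M_n/n)^{1/2}\bigr\}.$$
With a fixed number of folds and no lower limit on the regularization, the estimator is therefore inconsistent in every such model. For a search without gaps and $M_n\ll n/K$, we also find the limit law of the selected parameter.

Later analyses of KBR and its variants [3, 4], and the optimal rates for conditional mean embeddings [5], concern deterministic regularization. The closest earlier work is [6], which shows that KBR ignores the prior when its second constant is zero and the matrices involved are invertible. It also notes that the CV method lacks a theoretical basis. We know of no previous analysis of the method. The identity above is also used to check Bayesian computation [7], and such checks are known to miss some incorrect posteriors [8]. Our conclusion is stronger than a failure to detect errors: the criterion prefers a noisy candidate to the accurate ones, with probability tending to one. The mechanism resembles the random walk behind the arcsine laws for information criteria [9]. The last step of our error bound follows an idea from work on the inconsistency of kernel interpolation [10, 11, 12], where overfitting is assumed rather than derived from a selection rule.

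## 2 Cross-validation of kernel Bayes' rule

### 2.1 Kernel means and KBR

Let $\mathcal X$ be a finite set with at least two elements and a strictly positive definite kernel $k_{\mathcal X}$. On the torus $\mathcal Y=\mathbb R^d/\mathbb Z^d$ we use the periodic Matérn kernel
$$k_{\mathcal Y}(y,y')=\sum_{\nu\in\mathbb Z^d}(1+|2\pi\nu|^2)^{-s}e^{2\pi\mathrm i\,\nu\cdot(y-y')},$$
where $s>d/2$ is an integer. It is the Green function of $(1-\nabla^2)^s$, and its RKHS $\mathcal H_{\mathcal Y}$ is the Sobolev space of order $s$. Both kernels are characteristic. Put $\beta=2s/d>1$.

Let $(X_i,Y_i)_{i=1}^n$ be an i.i.d. sample with law $P$. As in [1], $m_X=E[k_{\mathcal X}(\cdot,X)]$ is the kernel mean, and $C_{XX},C_{YY}$ are the uncentered covariance operators. Throughout, we assume:

**(A)** For each $x$, the joint density $p(x,\cdot)$ is positive and $C^\infty$. The function $m_X$ is not constant.

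The second condition excludes at most one marginal $P_X$, since $k_{\mathcal X}$ is an invertible matrix.

For a prior $\Pi$ with probabilities $\pi(x)>0$, let $(Z,W)$ have the law $Q$ with density $\pi(x)p(y|x)$. Given an estimate $\hat m_\Pi$ of the prior kernel mean, KBR computes $w=(\hat C_{XX}+\varepsilon I)^{-1}\hat m_\Pi$ and
$$\hat C_{ZW}=\frac1n\sum_iw(X_i)\,k_{\mathcal X}(\cdot,X_i)\otimes k_{\mathcal Y}(\cdot,Y_i),\qquad
\hat C_{WW}=\frac1n\sum_iw(X_i)\,k_{\mathcal Y}(\cdot,Y_i)\otimes k_{\mathcal Y}(\cdot,Y_i),$$
and returns
$$\hat m_{Q_{\mathcal X}|y}=\hat C_{ZW}(\hat C_{WW}^2+\delta I)^{-1}\hat C_{WW}\,k_{\mathcal Y}(\cdot,y).\tag{1}$$
This is the operator form in [1]. The Gram matrix form there has an extra factor $n$ in the weights (see [6]), which only rescales $\delta$. The posterior expectation $\bar f(y)=E[f(Z)|W=y]$ is estimated by $\hat f(y)=\langle f,\hat m_{Q_{\mathcal X}|y}\rangle$.

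**Theorem 1** ([1, 2]). *Suppose that $\pi/p_X\in\mathcal R(C_{XX}^{1/2})$, $\bar f\in\mathcal R(C_{WW}^2)$ and $\|\hat m_\Pi-m_\Pi\|=O_p(n^{-1/2})$. Take $\varepsilon=n^{-1/3}$. If $\delta=n^{-4/27}$, then $\hat f(y)-\bar f(y)=O_p(n^{-4/27})$ for each $y$. If $\delta=n^{-1/6}$, then $\|\hat f-\bar f\|_{L^2(Q_{\mathcal Y})}=O_p(n^{-1/6})$.*

Both range conditions hold in our setting. Indeed, $C_{XX}$ is invertible, and $C_{WW}^{-1}$ acts on smooth functions by applying $(1-\nabla^2)^s$ and dividing by the density of $Q_{\mathcal Y}$.

### 2.2 The validation criterion

Let $n=Kq$, where $K=K_n\ge2$. Fix a partition of the indices into folds $T_1,\dots,T_K$ of size $q$, and let $I_a$ be the complement of $T_a$. Let $\hat m^{[-a]}_{Q_{\mathcal X}|y}$ be Eq. (1) computed from $I_a$, with the empirical kernel mean of $(X_i)_{i\in I_a}$ as the prior. Up to the factor $1/K$, the criterion of [1] is
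$$CV(\varepsilon,\delta)=\frac1K\sum_{a=1}^K\Bigl\|\frac1q\sum_{j\in T_a}\bigl(\hat m^{[-a]}_{Q_{\mathcal X}|Y_j}-k_{\mathcal X}(\cdot,X_j)\bigr)\Bigr\|^2_{\mathcal H_{\mathcal X}}.\tag{2}$$
Note that the residuals are averaged before the norm is taken.

We measure the complexity of a candidate by
$$N(\delta)=\delta^{-1/(2\beta)}.$$
This is the order of the number of eigenvalues of $C_{YY}$ above $\sqrt\delta$, and we call it the degrees of freedom. The search is over a deterministic set $\Theta_n\subset(0,\kappa_n]^2$, where $\kappa_n\to0$ arbitrarily slowly. Put
$$M_n=\sup_{\Theta_n}N(\delta)\in(0,\infty],\qquad N_n=\min\{M_n,\,n/K\}.$$

**(B)** $N_n/\sqrt n\to\infty$. There is $\varrho\ge1$ such that, for each $N\in[\sqrt n,M_n)$, some pair in $\Theta_n$ has $\varepsilon\le n^{-3/4}$ and $N/\varrho\le N(\delta)\le N$.

This allows full rectangles, geometric grids, and the tied choice $\delta=2\varepsilon$. The set $\Theta_n$ may contain the constants of Theorem 1. Let $(\hat\varepsilon,\hat\delta)\in\Theta_n$ be any measurable choice that minimizes Eq. (2) to within $n^{-2}$, and write $\hat N=N(\hat\delta)$.

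To describe the criterion, let $\xi_i=k_{\mathcal X}(\cdot,X_i)-E[k_{\mathcal X}(\cdot,X_i)|Y_i]$. For an index set $I$, let $\bar\xi_I$ be the average of the $\xi_i$, and let $\hat\mu_I,\hat C_I$ be the empirical kernel mean and covariance operator of the $Y_i$. Define
$$D_a=\bar\xi_{I_a}-\bar\xi_{T_a},\qquad \Delta_a=\hat\mu_{T_a}-\hat\mu_{I_a},\qquad u_{a,\delta}=(\hat C_{I_a}^2+\delta I)^{-1}\hat C_{I_a}\Delta_a,$$
$$V_a(\delta)=\frac1{|I_a|}\sum_{i\in I_a}u_{a,\delta}(Y_i)\xi_i,\qquad S(\delta)=\frac1K\sum_a\langle D_a,V_a(\delta)\rangle,\qquad \omega(N)=\frac1n\sqrt{\frac Nq}.$$
The quantity $CV_0=K^{-1}\sum_a\|D_a\|^2$ does not depend on the candidate. All proofs are given in the Supplementary material.

**Proposition 2.** *Assume (A), and let $\sqrt n\le N_0=o(q)$. Uniformly over $(\varepsilon,\delta)\in(0,\kappa_n]^2$ with $N(\delta)\le N_0$, we have $S(\delta)=O_p(\omega(N_0))$ and*
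$$CV(\varepsilon,\delta)\ \ge\ CV_0+2S(\delta)-O_p\bigl(N_0/(nq)\bigr).$$
*If also $\varepsilon+\delta\le2n^{-3/4}$, then $CV(\varepsilon,\delta)=CV_0+2S(\delta)+O_p(N_0/(nq))$.*

Put $\sigma(x)=(1+x^{2\beta})^{-1}$ and $\Gamma(u,v)=\int_0^\infty\sigma(x/u)\sigma(x/v)\,dx$. This covariance is homogeneous of degree one and of order $\min\{u,v\}$.

**Proposition 3.** *Assume (A), and let $K$ be constant or tend to infinity. For $j=1,\dots,J$, let $N_j=N(\delta_j)\to\infty$ with $N_j=o(q)$, and suppose that $\Gamma(N_j,N_l)/\sqrt{N_jN_l}\to\Gamma_{jl}$. Then $(S(\delta_j)/\omega(N_j))_j$ converges in law to $\vartheta\zeta$. Here $\zeta$ is centered Gaussian with covariance $(\Gamma_{jl})$, and $\vartheta>0$ is an independent scalar whose law does not depend on the $\delta_j$.*

The noise of a candidate thus enters the criterion in two ways. The penalty $K^{-1}\sum_a\|V_a\|^2$ is at most of order $N/(nq)$. The cross term $S$ has a random sign and size $\omega(N)$, which is larger as long as $N\ll q$.

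### 2.3 Lower bounds for the tuned estimator

We write $A_n\gtrsim_pa_n$ if for every $\eta>0$ there is $c>0$ such that $\Pr(A_n\ge ca_n)\ge1-\eta$ for all large $n$.

**Theorem 4.** *Under (A) and (B), $\hat N\gtrsim_p\min\{M_n,n/K\}$.*

**Theorem 5.** *Assume (A) and (B). Let $\Pi$ be any positive prior, $\hat m_\Pi$ any consistent estimate of its kernel mean, and $f$ any nonconstant function on $\mathcal X$. Compute $\hat f$ from the full sample with the constants $(\hat\varepsilon,\hat\delta)$. Then*
$$\|\hat f-\bar f\|_{L^2(Q_{\mathcal Y})}\ \gtrsim_p\ \min\bigl\{K^{-1/2},\,(M_n/n)^{1/2}\bigr\}.$$
*Suppose in addition that $d=1$ and $\liminf N_n/n>0$. Then for every $\eta>0$ there is $c>0$ such that, for large $n$ and with probability at least $1-\eta$, we have $|\hat f(y)-\bar f(y)|\ge c$ on a set of measure at least $c$.*

The bound holds for each fixed model, and it includes the prior $\Pi=P_X$ on which the validation is carried out. If $M_n\ge n/K$, retaining the $L^2$ rate of Theorem 1 requires $K$ to be at least of order $n^{1/3}$. The second statement shows that even pointwise consistency can fail, on a set of $y$ of positive measure.

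## 3 Distribution of the selected parameter

A natural remedy is to bound $\delta$ from below. In the range covered by (B), the choice is then determined by the bound and by chance. Let $\mathbb S$ be the continuous centered Gaussian process on $[0,1]$ with covariance $\Gamma$ and $\mathbb S(0)=0$.

**Theorem 6.** *Assume (A), (B) with $\varrho=1$, and $M_n=o(n/K)$. Then $\mathbb S$ has an almost surely unique minimizer $U$, which is positive, and*
$$\hat N/M_n\ \longrightarrow\ U\quad\text{in law}.$$

The law of $U$ depends only on $\beta$. It is the same for all likelihoods, all marginals and all numbers of folds allowed by the theorem. In particular, it is the same whether $Y$ is highly informative about $X$ or independent of it.

## 4 Example

Let $\mathcal X=\{0,1\}$ with $k_{\mathcal X}(x,x')=\mathbf 1\{x=x'\}$. Let $Y$ be uniform on the circle, with
$$\Pr(X=1|Y=y)=\tfrac13+\tfrac16\cos2\pi y .$$
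For $s=1$, the observation kernel is the periodic Laplace kernel $\cosh(|y-y'|-\tfrac12)/(2\sinh\tfrac12)$, where $y,y'\in[0,1)$. Condition (A) holds, and $N(\delta)=\delta^{-1/4}$. Take $\Pi=P_X$ with its empirical kernel mean, and $f(x)=x$. In the last three rows below, the search covers $(0,1/\log n]^2$ subject to the stated restriction.

| Choice of constants | $L^2$ error |
|---|---|
| Theorem 1 | $O_p(n^{-1/6})$ |
| 10-fold CV, $\delta\ge n^{-3}$ | $\gtrsim_p n^{-1/8}$ |
| 10-fold CV, $\delta\ge n^{-4}$ or unrestricted | $\gtrsim_p1$ |
| $K$-fold CV, $K=o(\sqrt n)$, unrestricted | $\gtrsim_pK^{-1/2}$ |

For large $n$, each search contains the constants of the first row.

## 5 Conclusion

In smooth models with a finite parameter set and a Matérn kernel, the consistency of KBR does not extend to the validation method proposed with it. The attainable accuracy is limited by the number of folds and by the least regularized candidate. Our results do not apply to the ordinary regression loss [13], which takes the norm before averaging and coincides with Eq. (2) when $K=n$. We have not shown that the bound $K^{-1/2}$ is attained. Gaussian observation kernels and bandwidth selection, for which the method is used in the experiments of [1], are also not covered.

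# Supplementary material

## A Notation and two lemmas

Write $H=\mathcal H_{\mathcal Y}$, $k_y=k_{\mathcal Y}(\cdot,y)$, $k_i=k_{Y_i}$, $C=C_{YY}$, $\mu=C1$ and $\phi_i=k_{\mathcal X}(\cdot,X_i)$. Smooth functions lie in the range of every power of $C$. Hence
$$m(y):=E[\phi_i|Y_i=y]=BC^2k_y$$
for a bounded operator $B:H\to\mathcal H_{\mathcal X}$. Let $\Sigma(y)$ be the covariance of $\xi_i$ given $Y_i=y$, and let $\bar\Sigma=E\Sigma(Y)\ne0$. Since $p(x|y)$ is bounded below, $\Sigma(y)\ge c\bar\Sigma$.

The variables $\delta,\lambda,N$ are always linked by $\delta=\lambda^2$ and $\lambda=N^{-\beta}$. For $t\ge0$, we use
$$g_\lambda(t):=\frac t{t^2+\lambda^2}=\operatorname{Re}\frac1{t+\mathrm i\lambda},\qquad |t+\mathrm i\lambda|\ge\frac{t+\lambda}{\sqrt2}.$$
Inner products are extended bilinearly to complex vectors. The symbol $\lesssim$ hides constants that do not depend on $n,K,\varepsilon,\delta$.

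Let $\|u\|_I^2=|I|^{-1}\sum_{i\in I}\|u_i\|^2$, where a function is evaluated at the $Y_i$. Thus $\|h\|_I=\|\hat C_I^{1/2}h\|$ for $h\in H$. By duality,
$$\Bigl\|(\hat C_I+\lambda)^{-1/2}\frac1{|I|}\sum_{i\in I}u_ik_i\Bigr\|\le\|u\|_I.\tag{3}$$
For every $\lambda>0$ and every sample,
$$\sup_y\langle k_y,(C+\lambda)^{-1}k_y\rangle\lesssim N,\qquad \operatorname{tr}\bigl[\hat C_I(\hat C_I+\lambda)^{-1}\bigr]\lesssim N.\tag{4}$$
The first bound follows from the Fourier series, on comparing $P_Y$ with the uniform law. For the second, split that series at $|\nu|=N^{1/d}$. The normalized Gram matrix is then a matrix of rank $O(N)$ plus a positive semidefinite matrix of trace $O(N\lambda)$. When $N<1$, both bounds follow from $1/\lambda\le N$.

The first lemma uses local polynomial approximation, as in sampling inequalities [14].

**Lemma 7.** *If $1\le N\le|I|$, then $\sup_yE\langle k_y,(\hat C_I+\lambda)^{-1}k_y\rangle\lesssim N$.*

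*Proof.* The quantity inside the expectation is $\sup_gg(y)^2/(\|g\|_I^2+\lambda\|g\|^2)$. On a cube of side $h\le1$ centered at $y$, the Bramble–Hilbert lemma gives a polynomial of degree less than $s$ within $O(h^{s-d/2}\|g\|)$ of $g$ in the supremum norm.

Fix small subcubes of the unit cube around a unisolvent set of points. The supremum of such a polynomial is then bounded by a constant times its largest absolute value at any selection of one point per subcube. Call $h$ good if every rescaled subcube contains at least $c|I|h^d$ sample points. For small $c$, this fails with probability $\lesssim\exp(-c|I|h^d)$. For good $h$, selecting in each subcube the sample point where $|g|$ is smallest gives
$$g(y)^2\lesssim h^{-d}\|g\|_I^2+h^{2s-d}\|g\|^2.$$

Try $h^d=2^j/N$ for $0\le j\le\log_2N$, and let $j_*$ be the first good index. The quantity of interest is $\lesssim N2^{j_*(\beta-1)}$. If no index is good, this bound holds with $j_*=\lfloor\log_2N\rfloor+1$, by the trivial bound $O(1/\lambda)$. Finally, $\Pr(j_*>j)\lesssim\exp(-c2^j)$. ∎

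**Lemma 8.** *Let $I=I_a$ and $N\le q/4$. Then $E\|(\hat C_I+\lambda)^{-1/2}\Delta_a\|^2\lesssim N/q$. If also $N\ge1$, then $E\|u_{a,\delta}-g_\lambda(C)\Delta_a\|_I^2\lesssim(N/q)^2$.*

*Proof.* For $N<1$, use $E\|\Delta_a\|^2\lesssim1/q$. Let $N\ge1$, and write $\|x\|_*=\|(\hat C_I+\lambda)^{-1/2}x\|$. Split $I$ into three blocks of size at least $|I|/4$, and regard $T_a$ as a fourth block.

If a random vector $x$ depends on at most two blocks, it is independent of some block $J''\subset I$. Since $\hat C_I+\lambda\ge(\hat C_{J''}+\lambda)/4$,
$$E\|x\|_*^2\le4E\langle x,\Omega x\rangle,\qquad\Omega=E(\hat C_{J''}+\lambda)^{-1}.\tag{5}$$
By Lemma 7, $\sup_y\langle k_y,\Omega k_y\rangle\lesssim N$. The vector $\Delta_a$ is a bounded linear combination of the vectors $\hat\mu_J-\mu$ over the blocks, so Eq. (5) gives the first claim.

Put $R=(C+\mathrm i\lambda)^{-1}$. By the resolvent identity, the norm in the second claim is $\lesssim\|(\hat C_I-C)R\Delta_a\|_*$. It suffices to bound, for blocks $J\subset I$ and $J'$,
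$$(\hat C_J-C)R(\hat\mu_{J'}-\mu)=\frac1{|J||J'|}\sum_{i\in J,\,j\in J'}\Bigl\{k_i\tilde G(Y_i,Y_j)-E_Y\bigl[k_Y\tilde G(Y,Y_j)\bigr]\Bigr\},$$
where $\tilde G(y,y')=\langle k_y,R(k_{y'}-\mu)\rangle$. By Eq. (4), $|\tilde G|\lesssim N$ and $\sup_yE|\tilde G(y,Y)|^2\lesssim N$.

The terms with $i\ne j$ are centered in each argument. By Eq. (5), their total has mean square $*$-norm $\lesssim N^2/q^2$. The terms with $i=j$ have two parts. The first has $*$-norm $\lesssim N/q$, by Eq. (3). The second is $|J|^{-1}E_Y[k_Y\,|J|^{-1}\sum_j\tilde G(Y,Y_j)]$, whose mean square $*$-norm is $\lesssim q^{-2}\cdot N\cdot N/q$, by Eq. (5). ∎

## B Proof of Proposition 2

For arrays indexed by the folds, write $[x,x']=K^{-1}\sum_a\langle x_a,x'_a\rangle$ and $|x|^2=[x,x]$.

**Step 1: bounds on the noise.** Let $u=(u_a)$ be functions that depend only on $Y_1,\dots,Y_n$, and define $V[u]$ and $S[u]$ by using them in place of the $u_{a,\delta}$. With $\rho^2=K^{-1}\sum_aE\|u_a\|_{I_a}^2$, we have
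$$E|V[u]|^2\lesssim\rho^2/n,\qquad E\,S[u]^2\lesssim\rho^2/n^2.\tag{6}$$
To see this, condition on the $Y_i$, so that the $\xi_i$ are independent, centered and bounded. The first bound is immediate. The part of $S[u]$ containing $\bar\xi_{I_a}$ is bounded by Cauchy–Schwarz and fourth moments. The other part is
$$-\frac1{n(n-q)}\sum_a\sum_{l\in T_a}\sum_{i\in I_a}u_a(Y_i)\langle\xi_l,\xi_i\rangle .$$
This quadratic form has no diagonal terms, and its second moment is $\lesssim\rho^2/n^2$.

Since $|\lambda\partial_\lambda g_\lambda(t)|\lesssim(t+\lambda)^{-1}$, Lemma 8 gives $E\|\lambda\partial_\lambda u_{a,\delta}\|_{I_a}^2\lesssim N/q$. Apply Eq. (6) to this derivative and integrate against $d\lambda/\lambda$, noting that $u_{a,\delta}\to0$ as $\lambda\to\infty$. For $N,N'\le N_0$, Minkowski's inequality yields
$$E\sup_{N\le N_0}|V(\delta)|^2\lesssim\frac{N_0}{nq},\qquad E\sup_{N\le N_0}S(\delta)^2\lesssim\omega(N_0)^2,\qquad E|S(\delta)-S(\delta')|^2\lesssim|\omega(N)-\omega(N')|^2.\tag{7}$$

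In the remaining steps, $\mathcal O(b)$ denotes a vector in fold $a$ whose norm is at most $b\Lambda_a$, where $|\Lambda|=O_p(1)$ and $\Lambda$ does not depend on $(\varepsilon,\delta)$. We abbreviate $I=I_a$, $\hat C=\hat C_I$, $\hat\Xi=|I|^{-1}\sum_{i\in I}\xi_i\otimes k_i$, and $\tau=\varepsilon+\delta$.

Averages over $I_a$ of fixed, bounded, centered, Hilbert space valued variables are $O_p(n^{-1/2})$ uniformly in $a$. Indeed, the sum over $I_a$ is the full sum minus the sum over $T_a$, and the squared norms of the $K$ fold sums have total expectation $O(n)$. This applies to $\hat C-C$, $\hat C_{XX}-C_{XX}$ and $\hat\Xi$. Note also that $N_0q\ge n$, so $q^{-1/2}\le\sqrt{N_0/n}$.

**Step 2: unit weights.** Let $r_a$ be the vector inside the norm in Eq. (2), and let $r_a^0$ be its value when $w\equiv1$. Put $\hat Q=\delta(\hat C^2+\delta)^{-1}$. Using $\hat\mu_{T_a}=\hat C1+\Delta_a$ and $\phi_i=BC^2k_i+\xi_i$, we obtain
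$$r_a^0=D_a+V_a(\delta)-\hat\Xi\hat Q1-BC^2\hat Q\hat\mu_{T_a}.$$
Both $1$ and $\mu$ lie in $\mathcal R(C^2)$, and $\hat C^2\hat Q=\delta(I-\hat Q)$. Hence $\|\hat Q1\|=O_p(\delta+n^{-1/2})$ uniformly in $a$, and $\hat Q\hat\mu_{T_a}=\mathcal O(\delta+q^{-1/2})$. Writing $C^2=\hat C^2+(C^2-\hat C^2)$ gives
$$r_a^0=D_a+V_a(\delta)-\delta B\mu+\mathcal O\bigl((\delta+q^{-1/2})(\delta+n^{-1/2})\bigr).\tag{8}$$

**Step 3: the effect of the weights.** Let $\psi=C_{XX}^{-1}1$. Uniformly in $a$,
$$w=1-\varepsilon(\hat C_{XX}+\varepsilon)^{-1}1=1-\varepsilon\psi+O_p\bigl(\varepsilon(\varepsilon+n^{-1/2})\bigr).$$
We may therefore assume that all weights lie in $[1/2,2]$. Let $\hat R=(\hat C+\mathrm i\lambda)^{-1}$, and let $\hat R_w$ be the corresponding resolvent of $\hat C_{WW}$. Put
$$h=\hat R\hat\mu_{T_a},\qquad h_w=\hat R_w\hat\mu_{T_a},\qquad\tilde m(y)=\frac1{|I|}\sum_{i\in I}\phi_i\langle k_i,\hat Rk_y\rangle .$$
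The resolvent identity gives the exact formula
$$r_a-r_a^0=\operatorname{Re}\frac1{|I|}\sum_{i\in I}(w(X_i)-1)\,h_w(Y_i)\,(\phi_i-\tilde m(Y_i)).\tag{9}$$
We need the following facts.

- $\|\phi-\tilde m\|_I\le\|\phi\|_I$, because the residual filter $\mathrm i\lambda/(t+\mathrm i\lambda)$ has modulus at most one.
- $\|h_w-h\|_I\lesssim\max|w-1|\,\|h\|_I$, by the resolvent identity and Eq. (3).
- $h=1+\hat R\Delta_a-\mathrm i\lambda\hat R1$ and $\tilde m(y)=m(y)+\hat\Xi\hat Rk_y-\mathrm i\lambda BC^2\hat Rk_y$. Since $\|\lambda\hat RC\|\le\lambda+\|C-\hat C\|$, both last terms are $O_p(\lambda+n^{-1/2})$, uniformly in $a$ and $y$.
- $\sup_{N\le N_0}\|\hat R\Delta_a\|_I$ depends only on the $Y_i$, and has second moment $\lesssim N_0/q\le1$ by Lemma 8.
- $\sup_{N\le N_0}\|\hat\Xi\hat Rk_\cdot\|_I\lesssim\|\hat\Xi(\hat C+\lambda_0)^{-1/2}\|_{HS}$. Given the $Y_i$, this has second moment $\lesssim N_0/n$ by Eq. (4).

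In Eq. (9), successively replace $h_w$ by $h$, $w-1$ by $-\varepsilon\psi$, $\phi_i-\tilde m(Y_i)$ by $\xi_i$, and $h$ by $1+\hat R\Delta_a$. These facts and Cauchy–Schwarz give
$$r_a-r_a^0=-\frac\varepsilon{|I|}\sum_{i\in I}(1+u_{a,\delta}(Y_i))\,\psi(X_i)\xi_i+\mathcal O\bigl(\varepsilon(\varepsilon+\lambda+\sqrt{N_0/n})\bigr).$$
Put $L(y)=E[\psi(X_i)\xi_i|Y_i=y]$ and $\bar L=EL(Y)$. The average of $\psi(X_i)\xi_i$ is $\bar L+\mathcal O(n^{-1/2})$. In the term with $u_{a,\delta}$, split $\psi(X_i)\xi_i$ into $L(Y_i)$ and a conditionally centered part. The coordinates $L_l$ are smooth, so the first part has coordinates $\langle L_l,\hat Cg_\lambda(\hat C)\Delta_a\rangle=\mathcal O(q^{-1/2})$. The second part is $\mathcal O(\sqrt{N_0/(nq)})$, by the argument of Step 1. Together with Eq. (8), this proves
$$r_a=D_a+V_a(\delta)-(\varepsilon\bar L+\delta B\mu)+e_a,\qquad e_a=\mathcal O\bigl(\tau^{3/2}+\tau\sqrt{N_0/n}+(nq)^{-1/2}\bigr).\tag{10}$$

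**Step 4: the two biases cannot cancel.** The function $\psi$ is not constant, since $m_X=C_{XX}1$ is not. Thus $\langle\psi,\bar L\rangle=E\operatorname{Var}(\psi(X)|Y)>0$, while $\langle1,\bar L\rangle=0$. Also $C^2B^*1=1$, so $\langle1,B\mu\rangle=\langle C^{-1}1,1\rangle>0$. The vectors $\bar L$ and $B\mu$ are therefore linearly independent, and $\|\varepsilon\bar L+\delta B\mu\|^2\ge2c\tau^2$.

Since $\sum_aD_a=0$, Eq. (10) gives
$$CV=CV_0+2S(\delta)+2[D,e]+|V(\delta)+e-(\varepsilon\bar L+\delta B\mu)|^2 .$$
By Eq. (7), the last term is at least $(c-o_p(1))\tau^2-O_p(N_0/(nq))$, and at most $O_p(\tau^2+N_0/(nq))$. As $|D|=O_p(q^{-1/2})$, Young's inequality gives
$$2|[D,e]|\le\frac c2\tau^2+O_p\Bigl(\frac1{q^2}+\frac{N_0}{nq}+\frac1{q\sqrt n}\Bigr)=\frac c2\tau^2+O_p\Bigl(\frac{N_0}{nq}\Bigr).$$
This proves the lower bound. If $\tau\le2n^{-3/4}$, then $\tau^2\lesssim N_0/(nq)$, which proves the last claim. ∎

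## C Proof of Proposition 3

Let $(t_k,e_k)$ be the eigenpairs of the integral operator of $k_{\mathcal Y}$ on $L^2(P_Y)$, with $e_k$ orthonormal. Its inverse $p_Y^{-1}(1-\nabla^2)^s$ is a positive self-adjoint elliptic operator of order $2s$. The local Weyl law [15] states that
$$\sum_{k:\,t_k\ge x^{-\beta}}e_k(y)^2=(\gamma(y)+o(1))\,x\qquad(x\to\infty)$$
uniformly in $y$, for a positive continuous function $\gamma$. Define
$$G_\lambda(y,y')=\langle k_y,g_\lambda(C)(k_{y'}-\mu)\rangle=\sum_k\sigma(t_k^{-1/\beta}/N)\,e_k(y)\,(e_k(y')-Ee_k(Y)).$$
As $N,N'\to\infty$, integration by parts in the Weyl law gives
$$E[G_\lambda(y,Y)G_{\lambda'}(y,Y)]=(\gamma(y)+o(1))\,\Gamma(N,N').$$
The centering contributes only $O(1)$ here, because $\|g_\lambda(C)\mu\|\le\|1\|$. Moreover, $|G_\lambda|\lesssim N$, and $G_\lambda$ has operator norm at most one on $L^2(P_Y)$.

Fix real numbers $z_j$, and put $G=\sum_jz_jN_j^{-1/2}G_{\lambda_j}$ and $v=\sum_{j,l}z_jz_l\Gamma_{jl}$. Then
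$$EG(y,Y)=0,\qquad\sup|G|=o(\sqrt q),\qquad\|G\|_{op}\to0,\qquad EG(y,Y)^2\to v\gamma(y)\ \text{uniformly}.\tag{11}$$
Define
$$F_a(y)=\frac1{\sqrt q}\sum_{j\in T_a}G(y,Y_j),\qquad A_a=\frac1{\sqrt q}\sum_{i\in T_a}\xi_i,\qquad U_{ba}=\frac1{\sqrt q}\sum_{i\in T_b}F_a(Y_i)\xi_i,$$
and let $\bar A=K^{-1}\sum_aA_a$. By Eq. (11) and Rosenthal's inequality, each moment of $F_a(y)$ is bounded uniformly in $y$. The same holds for $F_a(Y_i)$, since deleting one summand changes $F_a$ by $o(1)$.

By Lemma 8 and Eq. (6), replacing $u_{a,\delta_j}$ by $g_{\lambda_j}(C)\Delta_a$ changes $S(\delta_j)$ by $o_p(\omega(N_j))$. Direct substitution then gives
$$\sum_jz_j\frac{S(\delta_j)}{\omega(N_j)}=-\Bigl(\frac K{K-1}\Bigr)^3\mathcal T+o_p(1),\qquad\mathcal T=\frac1K\sum_{a,b}\langle d_{ba},U_{ba}\rangle,$$
where $d_{ba}=\mathbf 1\{a\ne b\}(A_a-\bar A)+K^{-1}(A_b-\bar A)$. Put $\Sigma_*=E[\gamma(Y)\Sigma(Y)]$, so that $\Sigma_*\ge c\bar\Sigma$. By the Cramér–Wold device, it suffices to show that $\mathcal T$ converges to $\sqrt v$ times a standard normal variable times an independent positive factor whose law does not depend on $G$.

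**Constant $K$.** Given the $Y_i$, the array $(A_b,U_{ba})$ is a sum of independent centered terms, and different $b$ are independent. Its covariances are averages $q^{-1}\sum_{i\in T_b}\chi(Y_i)\Phi(Y_i)$, where $\chi$ is an entry of $\Sigma$, and $\Phi$ is one of $1$, $F_a$, $F_aF_{a'}$.

To compute the first two moments of such an average, take $i\ne i'$ and delete these indices from the sums defining $\Phi$. The error is $o(1)$ in $L^2$, and $\Phi$ becomes independent of $(Y_i,Y_{i'})$. Put $\Upsilon(y,y')=E[G(y,Y)G(y',Y)]$. Expanding the sums and using Eq. (11),
$$EF_a(y)=0,\qquad E[F_a(y)F_{a'}(y)]\to\mathbf 1\{a=a'\}v\gamma(y),\qquad|\operatorname{Cov}(\Phi(y),\Phi(y'))|\lesssim|\Upsilon(y,y')|+o(1).$$
Since $\|\Upsilon\|_{L^2(P_Y\otimes P_Y)}\le\|G\|_{op}\|G\|_{HS}\to0$, the conditional covariances converge in probability. The Lyapunov condition follows from the fourth moment bound on $F_a(Y_i)$.

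Hence the $A_b$ and $U_{ba}$ converge jointly to mutually independent Gaussian vectors, with covariances $\bar\Sigma$ and $v\Sigma_*$. Given the limiting $A_b$, the limit of $\mathcal T$ is centered normal with variance $vK^{-2}\sum_{a,b}\langle d_{ba},\Sigma_*d_{ba}\rangle$. The sum is positive almost surely, because $d_{bb}=(A_b-\bar A)/K$.

**Growing $K$.** The $U_{ba}$ with $a\ne b$ are uncorrelated. Also $E\|\bar A\|^2\lesssim1/K$ and $E\|K^{-1}\sum_aU_{ba}\|^2\lesssim1/K$. Therefore
$$\mathcal T=\frac1K\sum_{a\ne b}h(a,b)+o_p(1),\qquad h(a,b)=\langle A_a,U_{ba}\rangle .$$
This is a U-statistic whose i.i.d. arguments are the folds. It is degenerate: $h(a,b)$ has mean zero given either fold.

We use the following theorem of Hall [16, Theorem 1]. Let $\mathsf H$ be a symmetric degenerate kernel depending on $K$, and let $\mathsf H\star\mathsf H$ be the kernel of the square of its integral operator. If
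$$\frac{E(\mathsf H\star\mathsf H)^2+K^{-1}E\mathsf H^4}{(E\mathsf H^2)^2}\to0,$$
then $\sum_{a<b}\mathsf H(a,b)$ is asymptotically centered normal with variance $K^2E\mathsf H^2/2$. We take $\mathsf H(a,b)=h(a,b)+h(b,a)$.

Given fold $a$, the variable $h(a,b)$ is a normalized sum of i.i.d. centered terms. It follows that $Eh^4\lesssim1$ and, for an independent $Y$,
$$Eh^2=E\bigl[\langle A_a,\Sigma(Y)A_a\rangle F_a(Y)^2\bigr]\to v\operatorname{tr}(\bar\Sigma\Sigma_*).$$
Here we used that the conditional covariance of $A_a$ given the $Y_i$ tends to $\bar\Sigma$ in $L^2$. In $E[h(a,b)h(b,a)]$, the centering of $\xi$ and $G$ forces all three indices in each fold to coincide. This leaves $q^2$ terms of size $O(q^{-3})$. Thus $E\mathsf H^2\to2v\operatorname{tr}(\bar\Sigma\Sigma_*)$.

Finally, take the singular value decomposition $G=\sum_k\alpha_kf_k\otimes f'_k$, in which the $f'_k$ are centered. In coordinates $l$,
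$$h(a,b)=\sum_{l,k}\alpha_k\Phi_{lk}\Psi_{lk},\qquad\Phi_{lk}=\frac{A_{a,l}}{\sqrt q}\sum_{j\in T_a}f'_k(Y_j),\qquad\Psi_{lk}=\frac1{\sqrt q}\sum_{i\in T_b}\xi_{i,l}f_k(Y_i).$$
Conditioning on the $Y_i$ shows that $E(\sum_kc_k\Phi_{lk})^2+E(\sum_kc_k\Psi_{lk})^2\lesssim\sum_kc_k^2$ for all coefficients $c_k$. Hence $\|\mathsf H\|_{op}\lesssim\max_k\alpha_k\to0$, and $E(\mathsf H\star\mathsf H)^2\le\|\mathsf H\|_{op}^2E\mathsf H^2\to0$.

If $v>0$, Hall's theorem shows that $\mathcal T$ is asymptotically normal with variance $v\operatorname{tr}(\bar\Sigma\Sigma_*)>0$. If $v=0$, the second moment calculation gives $\mathcal T\to0$. ∎

## D Proofs of Theorems 4 and 6

By passing to subsequences, we may assume that $K$ is constant or tends to infinity.

*Proof of Theorem 4.* If the claim fails, then along a subsequence there are $c>0$ and $\eta_n\to0$ with $\Pr(\hat N\le\eta_nN_n)\ge c$. Increasing $\eta_n$ if necessary, assume that $N_0:=\eta_nN_n\ge\sqrt n$.

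Fix $J$. By (B), there are candidates $(\varepsilon_j,\delta_j)$, $j=1,\dots,J$, with $\varepsilon_j\le n^{-3/4}$ and $N_j\asymp\eta_n^{1-j/(J+1)}N_n$. Thus $N_0\ll N_1\ll\dots\ll N_J\ll q$, and $\delta_j\le n^{-\beta}$ for large $n$.

Note that $N/(nq)=o(\omega(N))$ whenever $N=o(q)$. On the event $\hat N\le N_0$, Proposition 2 therefore gives
$$CV(\hat\varepsilon,\hat\delta)\ge CV_0-O_p(\omega(N_0)),\qquad CV(\varepsilon_j,\delta_j)=CV_0+2S(\delta_j)+o_p(\omega(N_j)).$$
Since $(\hat\varepsilon,\hat\delta)$ is a minimizer to within $n^{-2}=o(\omega(N_0))$, this event forces $S(\delta_j)/\omega(N_j)\ge-o_p(1)$ for every $j$.

The limiting covariance in Proposition 3 is a positive multiple of the identity, because the scales are separated. The portmanteau theorem gives $c\le2^{-J}$. As $J$ is arbitrary, this is a contradiction. ∎

*Proof of Theorem 6.* Let $S_n(u)=S(\delta)/\omega(M_n)$, where $N(\delta)=uM_n$, and set $S_n(0)=0$. By Eq. (7), $E|S_n(u)-S_n(v)|^2\lesssim|\sqrt u-\sqrt v|^2$. Kolmogorov's criterion in the variable $\sqrt u$ gives tightness in $C[0,1]$. By Proposition 3, $S_n$ converges in law to $\vartheta\mathbb S$.

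Put $\hat u=\hat N/M_n\in(0,1]$. For each fixed $u\in(0,1)$, condition (B) with $\varrho=1$ and Proposition 2 give $S_n(\hat u)\le S_n(u)+o_p(1)$. In any joint subsequential limit of $(\hat u,S_n)$, the first coordinate therefore minimizes the second.

A continuous Gaussian process on a compact metric space, all of whose increments between distinct points have positive variance, has an almost surely unique minimizer [17, Lemma 2.6]. This applies to $\mathbb S$, and the factor $\vartheta>0$ does not change the minimizer. Positivity of $U$ follows from Theorem 4. ∎

## E Proof of Theorem 5

Fix $\eta>0$. We discard a fixed number of events, each of probability at most $\eta$ for large $n$, and allow constants to depend on $\eta$. Here $\hat C$ and $\|\cdot\|_n$ refer to the full sample.

**Step 1: the size of the noise at every scale.** Let $\upsilon(x,y)$ be bounded, with $E[\upsilon(X,Y)|Y]=0$. Put
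$$\ell=\frac1n\sum_i\upsilon(X_i,Y_i)k_i,\qquad\mathcal F(\lambda)=\langle\ell,(\hat C+\lambda)^{-1}\ell\rangle,\qquad\mathcal F^0(\lambda)=\langle\ell,(C+\lambda)^{-1}\ell\rangle .$$
We claim that
$$\|\ell\|\lesssim n^{-1/2},\qquad\mathcal F(\lambda)+\mathcal F^0(\lambda)\lesssim N/n\quad\text{for all }N\ge\sqrt n.\tag{12}$$
If $\operatorname{Var}(\upsilon|Y)$ is bounded below, we claim that for some $c_0>0$, also
$$\mathcal F(\lambda)\gtrsim N/n\quad\text{for all }\sqrt n\le N\le c_0n.\tag{13}$$

The bound on $\|\ell\|$ follows from its second moment. By monotonicity, it suffices to prove the other bounds for dyadic $N$.

The variable $n\mathcal F$ is a quadratic form in the $\upsilon(X_i,Y_i)$, with a matrix $0\le A\le I$ satisfying $\operatorname{tr}A=\operatorname{tr}[\hat C(\hat C+\lambda)^{-1}]\lesssim N$. Given the $Y_i$, its mean and variance are $O(N)$. In $n\mathcal F^0$, the diagonal terms total $O(N)$ by Eq. (4), and the remainder is centered with variance $O(N)$. Chebyshev's inequality gives failure probabilities $O(1/N)$, whose sum over dyadic $N\gtrsim\sqrt n$ tends to zero. This proves Eq. (12).

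The same argument proves Eq. (13) once $\operatorname{tr}A\gtrsim N$. Partition the torus into $\lceil N^{1/d}\rceil^d$ cubes. By binomial tail bounds and Markov's inequality, at least half of them contain $\gtrsim n/N$ sample points in the concentric cube of half the side, except with probability $O(e^{-cn/N})$. These probabilities sum to less than $\eta$ over dyadic $N\le c_0n$, if $c_0$ is small.

Smooth bumps on these cubes are orthogonal in $H$ and in the empirical norm. Each has $\|g\|_n^2\gtrsim1/N$ and $\|g\|^2\lesssim N^{\beta-1}$. Thus $\hat C$ has $\gtrsim N$ eigenvalues $\gtrsim\lambda$, as required.

**Step 2: the estimated weights.** Since $\hat\varepsilon\to0$, the weights $w$ converge in probability to $w_0=\pi/p_X>0$. Define
$$\bar f_w(y)=\frac{\sum_xp(x|y)w(x)f(x)}{\sum_xp(x|y)w(x)},\qquad\upsilon_w(x,y)=w(x)(f(x)-\bar f_w(y)).$$
Then $\bar f_{w_0}=\bar f$. Step 1 applies in full to $\upsilon_{w_0}$, because $f$ is not constant. Moreover,
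$$(\upsilon_w-\upsilon_{w_0})(x,y)=\sum_{x'}b_{x'}(y)\bigl(\mathbf 1\{x=x'\}-p(x'|y)\bigr),\qquad b_{x'}=(\upsilon_w-\upsilon_{w_0})(x',\cdot),$$
and $\|b_{x'}\|_{C^s}\to0$ in probability. Multiplication by a function $b$ has norm $\lesssim\|b\|_{C^s}$ on $H$, on $L^2(P_Y)$, and for $\|\cdot\|_n$. Use the formula
$$\mathcal F(\lambda)=\sup_g\frac{\langle\ell,g\rangle^2}{\|g\|_n^2+\lambda\|g\|^2}$$
and its analogue for $\mathcal F^0$, and apply Eq. (12) to the finitely many functions $\mathbf 1\{x=x'\}-p(x'|y)$. It follows that Eqs. (12) and (13) also hold for $\upsilon_w$. We may further replace $\hat C$ by the comparable operator $\hat C_{WW}$. From now on we use these versions.

Let $\mathcal E(\lambda)=\langle\ell,g_\lambda(\hat C_{WW})\ell\rangle$, which increases with $N$. For $0<\theta<1$, considering $t\le\theta\lambda$ and $t>\theta\lambda$ separately shows that
$$\frac1{t+\lambda}\le\frac{2\theta}{t+\theta\lambda}+(1+\theta^{-2})g_\lambda(t).$$
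Thus $\mathcal F(\lambda)\le2\theta\mathcal F(\theta\lambda)+(1+\theta^{-2})\mathcal E(\lambda)$. The first term on the right is $\lesssim\theta^{1-1/\beta}N/n$. Choosing $\theta$ small, and using monotonicity for $N>c_0n$, we obtain
$$\mathcal E(\lambda)\gtrsim\min\{N/n,1\}\quad\text{for all }N\ge\sqrt n.\tag{14}$$

Now set $\lambda=\hat\delta^{1/2}$. By Theorem 4, $\hat N\gtrsim N_n\gg\sqrt n$, so $\mathcal E\gg n^{-1/2}$. The error $e=\hat f-\bar f$ satisfies
$$e=g_\lambda(\hat C_{WW})\ell+\bigl\{g_\lambda(\hat C_{WW})\hat C_{WW}\bar f_w-\bar f\bigr\},$$
and the term in braces is bounded in $H$. Since $g_\lambda^2\le g_\lambda/(2\lambda)$ and $\mathcal E/\lambda\gtrsim1$,
$$\langle e,\ell\rangle\ge\mathcal E/2,\qquad\lambda\|e\|^2\lesssim\mathcal E.\tag{15}$$

**Step 3: the case $\hat N\le n$.** For $0<\theta<1$, Eqs. (12), (14) and (15) give
$$\frac{\mathcal E^2}4\le\bigl(\|e\|_{L^2(P_Y)}^2+\theta\lambda\|e\|^2\bigr)\mathcal F^0(\theta\lambda)\lesssim\bigl(\|e\|_{L^2(P_Y)}^2+\theta\mathcal E\bigr)\theta^{-1/\beta}\mathcal E .$$
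As $\beta>1$, a small fixed $\theta$ yields $\|e\|_{L^2(P_Y)}^2\gtrsim\mathcal E\gtrsim N_n/n$. The norms of $L^2(P_Y)$ and $L^2(Q_{\mathcal Y})$ are equivalent, so this is the required bound.

**Step 4: the case $\hat N\ge c_1n$, for any fixed $c_1>0$.** Here Eqs. (14) and (15) give $n^{-1}\sum_i\upsilon_w(X_i,Y_i)e(Y_i)\gtrsim1$. The map from $(f(X_i))_i$ to $(\hat f(Y_i))_i$ is a contraction in the $w$-weighted empirical norm, so $\|e\|_n\lesssim1$. As $\upsilon_w$ is bounded, Cauchy–Schwarz shows that $|e(Y_i)|\ge c_2$ for at least $c_2n$ indices, for some $c_2>0$.

Following [10, 11, 12], we transfer this error to neighborhoods of separated sample points. Let $r=c_3n^{-1/d}$. The expected number of points with another sample point within distance $2r$ is $\lesssim c_3^dn$. For small $c_3$, Markov's inequality leaves at least $c_2n/2$ of the above indices with no such neighbor. Their balls of radius $r$ are disjoint.

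Since $\hat f$ is a linear combination of the $k_j$, for each of these indices the function $v(z)=\hat f(Y_i+rz)-\bar f(Y_i)$ satisfies
$$(r^2-\nabla^2)^sv=\alpha\,\mathfrak d_0+\alpha'$$
in the unit ball $\mathbb B$. Here $\mathfrak d_0$ is the point mass at zero, and $\alpha,\alpha'$ are constants. Testing against two fixed bumps, one of which vanishes at zero, gives $|\alpha|+|\alpha'|\lesssim\|v\|_{L^2(\mathbb B)}$. Since $\mathfrak d_0\in H^{-s}$, the Sobolev embedding and the interior elliptic estimate give, uniformly in $r\le1$,
$$c_2\le|v(0)|\lesssim\|v\|_{H^s(\mathbb B/2)}\lesssim\|(r^2-\nabla^2)^sv\|_{H^{-s}(\mathbb B)}+\|v\|_{L^2(\mathbb B)}\lesssim\|v\|_{L^2(\mathbb B)}.$$
The function $v$ differs from $e(Y_i+r\,\cdot)$ by $O(r)$. Each ball therefore contributes $\gtrsim r^d$ to $\int e^2$, and so $\int e^2\gtrsim1$. Together with Step 3, this proves the first statement.

If $d=1$ and $\liminf N_n/n>0$, Theorem 4 places us in the present case. On $(0,1)$, the function $v$ solves $\partial(r^2-\partial^2)^sv=0$. For small $r$, every solution satisfies $|v|\ge c_4\sup|v|$ on a set of measure at least $1/2$, for a fixed $c_4>0$. Otherwise, take a sequence of violating solutions with $r\to0$ and $c_4\to0$, normalized by their initial data. A subsequence would converge uniformly to a nonzero polynomial that vanishes on a set of positive measure, which is impossible. Hence $|e|\gtrsim1$ on a set of measure $\gtrsim nr\gtrsim1$. ∎
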